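# Iterative Fare Proration Is Asymptotically Optimal for Continuous Fares but Not for Discrete Ones

Claude

*Autonomous unpublished manuscript*

Iterative proration sets bid prices without optimizing over the network. Each fare is divided among its legs in proportion to the current bid prices, each leg is solved alone, and the marginal seat values become the next bid prices. We ask what this loop computes when requests are independent across periods, fares are bounded, and the legs are solved exactly. With continuously distributed fares, it is an approximate descent method for the dual of the deterministic problem. On every network and from every positive start, its bid prices become asymptotically optimal as capacity and demand grow in proportion, after a number of rounds that does not grow with the scale. With discrete fares, it can converge at every scale to prices that earn an arbitrarily small fraction of the optimal revenue. At a fixed scale, the loop converges if itineraries have at most two legs and local demand can sell out each leg. With three-leg itineraries it can oscillate forever, and finding an approximate fixed point is PPAD-hard.

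(*Bid Prices; Fare Proration; Network Revenue Management; Decomposition; Asymptotic Analysis*)

## Introduction and Overview

Talluri and van Ryzin (1998) discuss two ways of computing bid prices in consecutive subsections. One is to solve a convex program, whose solutions they prove asymptotically optimal. The other is a loop proposed by Williamson (1992), which prorates fares by the marginal values of the legs, recomputes those values, and repeats. They treat the loop as a rival heuristic with little justification. They leave its convergence open, and give an example with one seat per leg in which it reaches poor prices.

We ask whether the two methods are rivals at all. Could the loop be solving the convex program?

For bounded, continuous fares and large volumes, it is. A round of proration replaces the convex objective by a separable upper bound that is tight at the current prices, and each leg's dynamic program nearly minimizes its own term. We show that the late iterates are asymptotically optimal bid prices from every positive start, whether or not they converge (Theorem 4). When they do converge and the fare densities are bounded, the relative loss at scale $\theta$ is $O(\sqrt{\log\theta/\theta})$ (Theorem 5). This is within a factor $\sqrt{\log \theta}$ of the guarantee for an exact solution of the convex program.

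Continuity of the fares is essential. On a two-leg network with two fare values, the loop can move away from the correct prices and lose almost all the revenue, at every scale (Theorem 6). A small random perturbation of the fares removes this failure asymptotically.

Convergence at a fixed scale depends on the length of the itineraries. If local demand can sell out every leg, the loop always converges with two-leg itineraries (Theorem 1). It need not converge with three-leg itineraries (Theorem 2), and in that case even finding an approximate fixed point is PPAD-hard (Theorem 3).

### Related Literature

The closest work is Bratu (1998), who developed the version of the loop that values legs by the expected marginal seat revenue (EMSR) heuristic. We recall that it includes a convergence argument, but we have not been able to compare its hypotheses with ours. Theorem 1 should be read as a counterpart for exactly solved legs, and we claim no priority for the EMSR version. We know of no earlier asymptotic guarantee, example of nonconvergence, or hardness result for the loop.

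Kemmer et al. (2012) update prorations over time and evaluate the method by simulation. Topaloglu (2009) optimizes the division of fares by Lagrangian relaxation, and Zhang (2011) tightens the classical leg decomposition. Policies that re-solve a network program attain much smaller losses than ours under various assumptions (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Jiang et al. 2025). Our subject is what can be achieved with no such program.

Several ingredients come from other fields. The separable bound of §4 is the device behind iterative scaling (Darroch and Ratcliff 1972, Della Pietra et al. 1997) and De Pierro's (1993) treatment of emission tomography. The argument of §2 is in the tradition of Tseng et al. (1990) on maps that are nonexpansive in the maximum norm. The map in §3 is a variant of the competition model of Leslie and Gower (1958), arranged cyclically as in May and Leonard (1975). Our reduction starts from the problem of Deligkas et al. (2022), and its gates resemble the threshold games of Papadimitriou and Peng (2021).

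### Organization of the Paper

The model and the loop are defined in §1. Convergence with two-leg itineraries is proved in §2, and §3 contains the negative results for three legs. The asymptotic analysis is in §4. Discrete fares are treated in §5, and §6 concludes.

## 1. Formulation

We use the model of Talluri and van Ryzin (1998) with single-seat requests. There are $m$ legs, and leg $i$ has $x_i\ge1$ seats. Itinerary $j$ has a nonzero incidence vector $A^j\in\{0,1\}^m$, and we write $i\in A^j$ if it uses leg $i$. An itinerary with one leg is *local*.

Periods occur in the order $k,k-1,\dots,1$. Demand in period $t$ is a random vector $R_t$ with at most one positive component, where $R_t^j>0$ is a request for itinerary $j$ at the fare $R_t^j$. The vectors $R_t$ are independent, and $0\le R^j_t\le C$. Fares are *continuous* if no $R_t^j$ has an atom in $(0,\infty)$.

A class of requests *can sell out* leg $i$ if at least $x_i$ periods bring, with positive probability, a request of that class using leg $i$. We assume that every leg can be sold out by the class of all requests. Any other leg constrains nothing and may be deleted.

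Consider one leg facing independent fares $Y_t\in[0,C]$, where zero means no request. Let $\Delta_t(y)$ be the optimal expected revenue from $y$ seats with $t$ periods left, less that from $y-1$ seats. Differencing the Bellman equation (see Lee and Hersh 1993) gives

$$\Delta_t(y)=E\min\{\max\{Y_t,\Delta_{t-1}(y)\},\ \Delta_{t-1}(y-1)\},\tag{1}$$

with $\Delta_0(y)=0$ for $y\ge1$ and $\Delta_t(0)=\infty$. In particular, $\Delta_t(y)$ is nondecreasing in $t$, and it is at most $C$ for $y\ge 1$.

**Definition 1.** *For weights $\alpha>0$, the share of leg $i$ in an itinerary $j$ that uses it is $w_{ij}(\alpha)=\alpha_i/(\alpha A^j)$. Let $T_i(\alpha)$ be the value of $\Delta_k(x_i)$ for the fares $Y_t=\sum_{j:\,i\in A^j}w_{ij}(\alpha)R_t^j$. Iterative proration is the sequence $\alpha^{N+1}=T(\alpha^N)$, started from some $\alpha^0>0$.*

**Lemma 1.** *Fix $y\ge1$, and write $\Delta(Y)$ for $\Delta_k(y)$ under the fares $Y$.*

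*(a) If $\rho>0$ and $Y_t\le\rho Y'_t$ for all $t$, then $\Delta(Y)\le\rho\,\Delta(Y')$.*

*(b) For $z\ge0$, let $S(z)$ be the number of periods with $Y_t>z$. Then*

$$z\,P(S(z)\ge y)\ \le\ \Delta(Y)\ \le\ z+C\,P(S(z)\ge y).$$

**Proof.** Induction in (1) gives (a). It also shows that adding $z$ to every $Y_t$ raises $\Delta$ by at most $z$. If all fares lie in $\{0,c\}$, it is optimal to accept every request, so $\Delta$ is $c$ times the probability of at least $y$ requests. Now use $z\mathbf 1\{Y_t>z\}\le Y_t\le z+C\,\mathbf 1\{Y_t>z\}$. □

It follows that $T$ is continuous on the positive orthant and that $0<T_i\le C$.

## 2. Convergence with Two-Leg Itineraries

When itineraries have at most two legs, a round of proration cannot increase the distance to a fixed point. All norms in this section are maximum norms.

**Lemma 2.** *Suppose that every itinerary has at most two legs. Let $\alpha,\mu>0$, let $d=\|\alpha-\mu\|>0$, and suppose that $T_i(\mu)=\mu_i$. Then $|T_i(\alpha)-\mu_i|\le d$. If equality holds, then $T_i(\alpha)=\alpha_i$.*

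**Proof.** We claim that every share of leg $i$ satisfies

$$\frac{\mu_i-d}{\mu_i}\,w_{ij}(\mu)\ \le\ w_{ij}(\alpha)\ \le\ \frac{\mu_i+d}{\mu_i}\,w_{ij}(\mu).$$

For a local itinerary both inequalities are strict. For an itinerary with legs $i$ and $l$, they are equivalent to

$$(\mu_i-d)\,\alpha_l\le\alpha_i(\mu_l+d)\qquad\text{and}\qquad \alpha_i(\mu_l-d)\le(\mu_i+d)\,\alpha_l .$$

Both follow from $\|\alpha-\mu\|=d$. The first is strict unless $\alpha_i=\mu_i-d$, and the second is strict unless $\alpha_i=\mu_i+d$.

Lemma 1(a) now gives $\mu_i-d\le T_i(\alpha)\le\mu_i+d$. (If $\mu_i\le d$, the lower bound holds strictly because $T_i>0$.) There are finitely many itineraries, so strict inequality for all the shares gives strict inequality for $T_i$. □

**Theorem 1.** *Suppose that every itinerary has at most two legs and that local requests can sell out every leg. Then iterative proration converges to a fixed point of $T$ from every positive start.*

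**Proof.** By Lemma 1, $T_i(\alpha)$ is at least the marginal value of leg $i$ under its local requests alone, which is positive. So $T$ maps into a box $Q=[\kappa,C]^m$ with $\kappa>0$. The set $\Omega\subset Q$ of limit points of the iteration is nonempty and closed, and $T(\Omega)\subset\Omega$.

Call leg $i$ *frozen* at $\beta\in\Omega$ if coordinate $i$ is constant along the orbit $\beta,T\beta,T^2\beta,\dots$. Choose $\beta\in\Omega$ whose set $I$ of frozen legs is as large as possible, and suppose that $I$ omits some leg.

Brouwer's theorem gives $\mu\in Q$ with $\mu_i=\beta_i$ for $i\in I$ and $T_i(\mu)=\mu_i$ for $i\notin I$. The orbit of $\beta$ agrees with $\mu$ on $I$. By Lemma 2, its distance from $\mu$ decreases to a limit $d$. Let $\gamma\in\Omega$ be a limit point of this orbit. By continuity, every point of the orbit of $\gamma$ agrees with $\mu$ on $I$ and is at distance exactly $d$ from $\mu$.

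If $d=0$, every leg is frozen at $\gamma$. If $d>0$, consider the set of pairs $(i,\pm)$ for which coordinate $i$ of $T^N\gamma$ equals $\mu_i\pm d$. These sets are nonempty and involve no leg of $I$, and by Lemma 2 they decrease with $N$. Some pair belongs to all of them, so a further leg is frozen at $\gamma$. Either case contradicts the choice of $\beta$.

Hence $\beta$ is a fixed point. By Lemma 2, $\|\alpha^N-\beta\|$ is nonincreasing, and it tends to zero along a subsequence. □

## 3. Nonconvergence with Three-Leg Itineraries

### 3.1. Prescribing the Proration Map

By timing the requests, we can make a leg's marginal value depend on one chosen itinerary and ignore the others that use the leg. For a set $P$ of legs, write $\alpha(P)=\sum_{l\in P}\alpha_l$.

**Lemma 3.** *Let $0<\kappa\le1$. For each leg $i$, let $c_i\in[1/2,1]$, and let $P_i$ be a set of at most three legs that contains $i$. There is an instance with itineraries of at most three legs and capacities $x_i=\#\{t:i\in P_t\}$, in which local requests can sell out every leg, such that $3\kappa/4\le T_i(\alpha)\le1+\kappa$ for all $\alpha>0$, and*

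$$T_i(\alpha)=\kappa+\frac{c_i\,\alpha_i}{\alpha(P_i)}\qquad\text{for }\alpha\in B=[\kappa/2,\,2]^m .\tag{2}$$

*The fares may be taken continuous. Alternatively, for rational data, the instance may be given finitely many fares and constructed in polynomial time.*

**Proof.** There are $m$ periods. Put $\varepsilon=\kappa4^{-m}/100$ and $H=3\cdot32^m/\varepsilon$. Let $e_i=\#\{t>i:i\in P_t\}$ and $b_i=4^{e_i}$. The mutually exclusive requests of period $t$ are given in Table 1.

**Table 1. Requests in Period $t$**

| Itinerary | Probability | Fare |
|---|---|---|
| $P_t$ | $\varepsilon$ | $c_tb_t/\varepsilon$ |
| Leg $t$ alone | $1/4$ | $4\kappa b_t$ |
| Leg $l$ alone, for each $l\in P_t\setminus\{t\}$ | $1/4-\varepsilon$ | $H$ |

For continuous fares, multiply each fare by an independent uniform variable on $[1/2,3/2]$. The estimates below cover both versions.

Leg $i$ has demand only in the periods $t_1<\dots<t_{x_i}$ with $i\in P_t$, and each of them may bring it a local request. Let $D_s=\Delta_{t_s}(s)$ and $D_0=\infty$. Fewer than $s$ requests for the leg can follow period $t_s$, so (1) reduces to

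$$D_s=E\min\{Y_{t_s},D_{s-1}\},\qquad T_i(\alpha)=D_{x_i}.$$

While $t_s<i$, the local requests at fare $H$ keep $D_s\ge8^{-m}H/2$. This exceeds every fare that leg $i$ sees in period $i$. Hence, for $t_s=i$,

$$D_s=EY_i=b_i\Big(\kappa+\frac{c_i\alpha_i}{\alpha(P_i)}\Big)\le 2\cdot4^m .$$

Each of the $e_i$ remaining steps multiplies this value by a factor between $1/4-\varepsilon$ and $1/4$. Since $(1-4\varepsilon)^m\ge3/4$, the bounds on $T_i$ follow.

The factor is exactly $1/4$ if the prorated fare of $P_{t_s}$ is at least $D_{s-1}$. On $B$ every share is at least $\kappa/12$, so that fare is at least $\kappa/(48\varepsilon)>2\cdot4^m$. This proves (2). □

### 3.2. A Counterexample to Convergence

The next theorem allows the update to be damped. The case $\eta=1$ is iterative proration itself.

**Theorem 2.** *For every $\eta\in(0,1]$ there is an instance with four legs, three seats per leg, continuous fares and itineraries of at most three legs, in which local requests can sell out every leg, with the following property. The map $T$ has exactly one fixed point, and the iteration $\alpha\mapsto(1-\eta)\alpha+\eta T(\alpha)$ fails to converge from every start in $[1/100,1]^4$ with $(\alpha_1,\alpha_2)\ne(\alpha_3,\alpha_4)$.*

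**Proof.** Apply Lemma 3 with $P_i=\{i,i+1,i+2\}$ modulo 4, $c_i=1$ and $\kappa=\eta/100$. All iterates and all fixed points lie in $B$. Write $p_i=\alpha(P_i)$ and $u(\alpha)=(\alpha_1-\alpha_3,\ \alpha_2-\alpha_4)$. Since $p_3-p_1=-u_2$ and $p_4-p_2=u_1$, equation (2) gives $u(T\alpha)=M(\alpha)\,u(\alpha)$, where

$$M(\alpha)=\frac12\begin{pmatrix}\dfrac1{p_1}+\dfrac1{p_3}&-\dfrac{\alpha_1+\alpha_3}{p_1p_3}\\[2ex] \dfrac{\alpha_2+\alpha_4}{p_2p_4}&\dfrac1{p_2}+\dfrac1{p_4}\end{pmatrix}.$$

At a fixed point, $\alpha_i>\alpha_i/p_i$, so every $p_i>1$. Then $I-M$ has a positive diagonal and off-diagonal entries of opposite signs. It is therefore invertible, and $u=0$. With $u=0$, equation (2) gives

$$\alpha_1-\alpha_2=\tfrac13\Big(\frac1{p_1}+\frac1{p_2}\Big)(\alpha_1-\alpha_2),$$

so $\alpha_1=\alpha_2$. The only fixed point thus has all coordinates equal to $1/3+\kappa$.

A damped step multiplies $u$ by $(1-\eta)I+\eta M(\alpha)$. This matrix has the same sign pattern as $M$, so it is invertible and $u$ never becomes zero. At the fixed point it is a rotation multiplied by a scalar $\rho$. With $p=1+3\kappa$,

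$$\rho^2=\Big(1-\frac{3\kappa\eta}{p}\Big)^2+\frac{\eta^2}{9p^2}\ \ge\ 1-0.06\,\eta^2+0.1\,\eta^2>1 .$$

Near the fixed point, every step therefore increases the Euclidean length of $u$. So $u$ cannot tend to zero, and the iteration cannot converge. □

### 3.3. The Complexity of Finding a Fixed Point

One might hope to reach a fixed point by some other update rule. The next result rules out every polynomial-time method, unless all of PPAD is solvable in polynomial time.

We use the problem Pure-Circuit. An instance consists of nodes and of gates, each gate involving three distinct nodes. Every node is the output of exactly one gate. The task is to label the nodes $0$, $1$ or $\bot$ so that the following conditions hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs equal it.

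Deligkas et al. (2022) prove that Pure-Circuit is PPAD-complete.

**Theorem 3.** *There is an absolute constant $\delta>0$ for which it is PPAD-hard to find $\alpha>0$ with $\|T(\alpha)-\alpha\|_\infty\le\delta$. This holds for instances with finitely many fares and itineraries of at most three legs, in which local requests can sell out every leg.*

**Proof.** Apply Lemma 3 with $\kappa=10^{-5}$, and let $\delta=\kappa/4$. Any solution $\alpha$ lies in $B$. Put $z_i=c_i-\alpha(P_i\setminus\{i\})$. By (2),

$$0<\alpha_i(\alpha_i-z_i)\le(\kappa+\delta)\,\alpha(P_i)\le8\kappa .$$

Hence $0<\alpha_i-z_i^+\le3\sqrt\kappa$. Up to this error, a leg computes $(c-u)^+$ or $(c-u-v)^+$ from the weights $u,v$ of one or two other legs of our choice.

Two legs that compute $(c-u)^+$, followed by a third leg, compute

$$\varphi_c(u)=\big(1-2(c-u)^+\big)^+ .$$

This function is $0$ for $u\le c-1/2$, is $1$ for $u\ge c$, and is linear in between. Assign a leg to every node. Read its weight as $0$ if it is at most $1/8$, as $1$ if it is at least $7/8$, and as $\bot$ otherwise.

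Implement NOR by $\varphi_{3/4}((1-u-v)^+)$. This equals $1$ if both inputs read $0$, and it equals $0$ if either reads $1$.

Implement the outputs of PURIFY by $\varphi_{3/4}(\varphi_{1/2}(u))$ and $\varphi_{3/4}(\varphi_1(u))$. The first is $0$ for $u\le1/8$ and $1$ for $u\ge3/8$. The second is $0$ for $u\le5/8$ and $1$ for $u\ge7/8$. These values satisfy the PURIFY condition.

The error accumulated within a gate is at most $27\sqrt\kappa<1/8$. So an ideal output of $0$ or $1$ is read correctly, and the labels solve the circuit. □

## 4. An Asymptotic Analysis of Iterative Proration

We now allow itineraries of any length, and we assume throughout this section that fares are continuous.

In the problem of scale $\theta$, each period is replaced by $\theta$ independent copies and the capacities are $\theta x$. Let $T^\theta$ be its proration map and $J_\theta$ its optimal expected revenue. Let $V_\theta(\alpha)$ be the expected revenue of the control that accepts a request for $j$ whenever seats are available and the fare exceeds $\alpha A^j$.

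The convex program of Talluri and van Ryzin is to minimize, over $\mu\ge0$,

$$f(\mu)=\mu x+\sum_{j}\sum_{t=1}^k E(R_t^j-\mu A^j)^+ .$$

Its minimum $f^*$ is positive, and their Lemma 1 gives $J_\theta\le\theta f^*$. With $G_j(p)=\sum_tP(R^j_t>p)$, the gradient is

$$\partial_if(\mu)=x_i-\sum_{j:\,i\in A^j}G_j(\mu A^j).$$

It is continuous on the closed orthant. Extending each expectation linearly to $\mu A^j<0$ makes $f$ convex and continuously differentiable on all of $\mathbb R^m$.

### 4.1. Proration as a Descent Method

A *share array* is a family $w_{ij}\ge0$, for $i\in A^j$, with $\sum_{i\in A^j}w_{ij}=1$ for each $j$. It *fits* $\mu\ge0$ if $\mu_i=w_{ij}\,\mu A^j$ whenever $i\in A^j$. In particular, $w(\alpha)$ fits $\alpha$. Define

$$h_i(z,w)=zx_i+\sum_{j:\,i\in A^j}\sum_{t=1}^kE(w_{ij}R_t^j-z)^+ ,\qquad z\ge 0.$$

This function is jointly continuous and is convex in $z$, and its minimizers in $z$ lie in $[0,C]$. We have $(R-\mu A^j)^+\le\sum_{i\in A^j}(w_{ij}R-\mu_i)^+$ for every $R$. Therefore

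$$f(\mu)\le\sum_ih_i(\mu_i,w),\quad\text{with equality if $w$ fits $\mu$.}\tag{3}$$

If $w$ fits $\mu$ and $\mu_i>0$, then all shares of leg $i$ are positive, and

$$\frac{\partial h_i}{\partial z}(\mu_i,w)=\partial_if(\mu).\tag{4}$$

**Lemma 4.** *There are numbers $\varepsilon_\theta\to0$ such that, for all $\alpha>0$ and all $i$,*

$$h_i\big(T_i^\theta(\alpha),w(\alpha)\big)\le\min_{z\ge0}h_i\big(z,w(\alpha)\big)+\varepsilon_\theta .$$

**Proof.** Write $\Delta=T_i^\theta(\alpha)$. The right derivative of $h_i$ at $z$ is $x_i-D(z)$, where $\theta D(z)$ is the mean of the count $S(z)$ in Lemma 1(b). This derivative is at most $k$ in absolute value, and $S(z)$ is a sum of $\theta k$ independent indicators.

Put $\varepsilon=\theta^{-1/3}$ and $\tau=\exp(-2\theta\varepsilon^2/k)$. By Hoeffding's inequality and Lemma 1(b), $D(z)\ge x_i+\varepsilon$ implies $\Delta\ge z-C\tau$, and $D(z)\le x_i-\varepsilon$ implies $\Delta\le z+C\tau$. So the derivative exceeds $-\varepsilon$ to the right of $\Delta+C\tau$, and it is less than $\varepsilon$ to the left of $\Delta-C\tau$. We may take $\varepsilon_\theta=C\varepsilon+kC\tau$. □

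Call $(\mu,\mu')$ a *fluid step* if there is a share array $w$ that fits $\mu$ and for which each $\mu'_i$ minimizes $h_i(\cdot,w)$. Share arrays form a compact set, so limits of fluid steps are fluid steps. By Lemma 4, so is every limit of pairs $(\alpha,T^\theta(\alpha))$ along which $\theta\to\infty$.

Call $\mu\ge 0$ *stationary* if $\mu_i\,\partial_if(\mu)=0$ for all $i$.

**Lemma 5.** *Every fluid step satisfies $f(\mu')\le f(\mu)$. If equality holds, then $\mu$ is stationary and $\nabla f(\mu')=\nabla f(\mu)$.*

**Proof.** By (3),

$$f(\mu')\le\sum_ih_i(\mu'_i,w)\le\sum_ih_i(\mu_i,w)=f(\mu).$$

Suppose that both inequalities are equalities. Then each $\mu_i$ also minimizes $h_i(\cdot,w)$, so $\mu$ is stationary by (4).

Fix $j$ and $t$, write $R=R^j_t$, and choose $i\in A^j$ with $w_{ij}>0$. Since $h_i$ is constant between $\mu_i$ and $\mu_i'$, the variable $w_{ij}R$ almost surely does not lie strictly between them. Equality in the first inequality implies that, almost surely, no two of the numbers $w_{lj}R-\mu'_l$, for $l\in A^j$, have opposite signs. These numbers sum to $R-\mu'A^j$. Ties have probability zero on $\{R>0\}$, so almost surely

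$$R>\mu A^j\iff w_{ij}R>\mu_i\iff w_{ij}R>\mu_i'\iff R>\mu'A^j .$$

Thus $G_j(\mu A^j)=G_j(\mu'A^j)$ for every $j$. □

Stationary points need not be optimal, because a price of zero can stay at zero. The next lemma shows that a positive start avoids them.

**Lemma 6.** *The functions $f$ and $\nabla f$ take finitely many values at stationary points. If $\mu^0>0$ and each $(\mu^N,\mu^{N+1})$ is a fluid step, then $f(\mu^N)\to f^*$.*

**Proof.** Let $\mu$ and $\nu$ be stationary points with the same support. Both minimize $f$ on the corresponding face of the orthant, and $f(\nu)=f(\mu)=f(\mu)+\nabla f(\mu)(\nu-\mu)$. So $\nabla f(\mu)$ is a subgradient at $\nu$, and it equals $\nabla f(\nu)$. (This observation is due to Mangasarian 1988.) There are finitely many supports, which proves the first claim.

The sequence $\mu^N$ is bounded, and $f(\mu^N)$ decreases to a limit. Every limit point of the pairs $(\mu^N,\mu^{N+1})$ is therefore a fluid step that leaves $f$ unchanged. By Lemma 5, all limit points of $\mu^N$ are stationary, and $\nabla f(\mu^{N+1})-\nabla f(\mu^N)\to0$. A bounded sequence with vanishing increments and finitely many limit points converges. Hence $\nabla f(\mu^N)$ tends to a vector $\gamma$.

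Suppose that $\gamma_i<0$. Then $\sum_{j:\,i\in A^j}G_j(0)>x_i$. Whenever $\mu_i^N>0$, all shares of leg $i$ are positive, so $h_i$ has a negative right derivative at zero and $\mu_i^{N+1}>0$. Thus $\mu_i^N>0$ for all $N$. By (4), $\mu_i^{N+1}>\mu_i^N$ for all large $N$. Every limit point then has $\mu_i>0$ and $\partial_if(\mu)=\gamma_i<0$, which contradicts stationarity.

So $\gamma\ge0$, and the limit points satisfy the optimality conditions for minimizing $f$ over $\mu\ge0$. □

### 4.2. Asymptotic Optimality of the Iterates

We need a revenue bound for arbitrary prices. It follows the penalty argument in Theorem 1 of Talluri and van Ryzin (1998).

The requests whose fares exceed their bid prices have total expected value $\theta[f(\alpha)-\alpha\nabla f(\alpha)]$. Let $S_i$ be the number of them that use leg $i$. At most $\sum_i(S_i-\theta x_i)^+$ of them are refused for lack of seats. The count $S_i$ has mean $\theta(x_i-\partial_if(\alpha))$ and variance at most $\theta k$. Hence, for all $\alpha\ge0$,

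$$\frac{V_\theta(\alpha)}{\theta}\ \ge\ f^*-\alpha\nabla f(\alpha)-C\sum_i\big(-\partial_if(\alpha)\big)^+-Cm\sqrt{k/\theta}.\tag{5}$$

**Theorem 4.** *Suppose that fares are continuous. For every start $\alpha^0>0$ and every $\delta>0$, there are $N_0$ and $\theta_0$ with the following property. For all $N\ge N_0$ and $\theta\ge\theta_0$, the $N$th iterate $\alpha$ of $T^\theta$ is within distance $\delta$ of a minimizer of $f$, and*

$$V_\theta(\alpha)\ge(1-\delta)\,J_\theta .$$

**Proof.** By Lemma 6, there are arbitrarily small $\zeta>0$ for which $f^*+\zeta$ is not the value of a stationary point. Fix one, and let $Z=\{\alpha>0:f(\alpha)\le f^*+\zeta\}$. This set is bounded.

For all large $\theta$, the map $T^\theta$ sends $Z$ into itself. Otherwise, passing to a limit gives a fluid step with $f(\mu)\le f^*+\zeta\le f(\mu')$. By Lemma 5, $\mu$ would be stationary with value $f^*+\zeta$.

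Next, the $N$th iterate lies in $Z$ once $N$ and $\theta$ are both large. If not, there are $N_s\to\infty$ and $\theta_s\to\infty$ such that iterate $N_s$ of $T^{\theta_s}$ lies outside $Z$. By invariance, so do all the earlier iterates. A diagonal subsequence converges to a sequence of fluid steps from $\alpha^0$ along which $f\ge f^*+\zeta$. This contradicts Lemma 6.

As $\zeta\to0$, the points of $Z$ approach the set of minimizers of $f$ uniformly. The second and third terms on the right of (5) are continuous and vanish on that set. Since $J_\theta\le\theta f^*$, the theorem follows. □

### 4.3. The Loss at the Limit of the Iteration

**Theorem 5.** *Suppose that fares are continuous with bounded densities on $(0,\infty)$. There is a constant $K$, depending only on the unscaled instance, with the following property. If $\theta\ge2$ and the iterates of $T^\theta$ from a positive start converge to $\alpha$, then*

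$$\frac{V_\theta(\alpha)}{J_\theta}\ \ge\ 1-K\sqrt{\frac{\log\theta}{\theta}} .$$

*Under the hypotheses of Theorem 1, the iterates converge for every $\theta$ and every positive start.*

**Proof.** Let $\eta=\theta^{-1/2}$ and $\lambda=\sqrt{\log\theta/\theta}$. Let $q_i(\mu)$ be the probability that at least $\theta x_i$ requests use leg $i$ and have fares above their bid prices under $\mu$. It is continuous in $\mu\ge0$.

A prorated fare on leg $i$ exceeds $s\alpha^N_i$ exactly when the full fare exceeds $s\,\alpha^NA^j$. So Lemma 1(b) gives, for $s>0$,

$$s\,\alpha_i^N\,q_i(s\alpha^N)\ \le\ \alpha_i^{N+1}\ \le\ s\,\alpha_i^N+C\,q_i(s\alpha^N).\tag{6}$$

Take $s=1+\eta$. If $s\,q_i(s\alpha)>1$, the positive sequence $\alpha_i^N$ would eventually grow geometrically. Hence $1-q_i(s\alpha)\ge\eta/2$, and Hoeffding's inequality gives $\partial_if(s\alpha)\ge-O(\lambda)$. The gradient is Lipschitz and $\alpha\in[0,C]^m$, so $\partial_if(\alpha)\ge-O(\lambda)$.

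Now take $s=1-\eta$ and let $N\to\infty$ in (6). This gives $\eta\,\alpha_i\le C\,q_i(s\alpha)$. Either $\alpha_i\le C\eta$, or $q_i(s\alpha)\ge1/\theta$. In the second case, Hoeffding's inequality and the Lipschitz bound give $\partial_if(\alpha)\le O(\lambda)$. In both cases $\alpha_i\,\partial_if(\alpha)\le O(\lambda)$.

Substituting these bounds in (5) proves the inequality. The last statement holds because scaling preserves the hypotheses of Theorem 1. □

## 5. Discrete Fares

### 5.1. A Counterexample at Every Scale

With discrete fares, $f$ has kinks. The fluid step can then stall, and the direction of the actual iteration can be decided by events of vanishing probability.

Let $M\ge3$ be an integer. There are two legs, with $x_1=M$ and $x_2=1$. Demand arrives in three phases of $M$ periods each, as shown in Table 2.

**Table 2. Demand in Order of Arrival**

| Phase | Itinerary | Fare | Probability per period |
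|---|---|---|---|
| I | Leg 1 | $1/2$ | $1$ |
| II | Leg 1 | $1$ | $1/M$ |
| III | Legs 1 and 2 | $1$ | $1$ |

**Theorem 6.** *In this instance, the unique minimizer of $f$ is $(1/2,1/2)$. For every $\theta$ and every positive start, iterative proration converges to $(1,0)$, and these bid prices earn at most $(4/M)J_\theta$. If $\alpha_1^0\ge\alpha_2^0$, the same revenue bound holds for every iterate $\alpha^N$ with $N\ge1$.*

**Proof.** Here

$$f(\mu)=M\mu_1+\mu_2+M(\tfrac12-\mu_1)^++(1-\mu_1)^++M(1-\mu_1-\mu_2)^+ .$$

For given $\mu_1$, the best $\mu_2$ is $(1-\mu_1)^+$. The resulting function of $\mu_1$ has slope $-2$ below $1/2$ and positive slope above $1/2$. This identifies the minimizer.

Let $\omega=\alpha_2/(\alpha_1+\alpha_2)$. Leg 2 has $\theta$ seats and $\theta M$ certain requests at the fare $\omega$, so $T_2^\theta(\alpha)=\omega$.

On leg 1, fares do not increase from phase II onward, so it is then optimal to accept requests as they come. The last of the $\theta M$ seats is worth $1$ if all $\theta M$ requests of phase II arrive, an event of probability $\pi=M^{-\theta M}$. Otherwise it is worth $1-\omega$. Adding phase I cannot lower the marginal value. Therefore

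$$1-\omega+\pi\omega\ \le\ T_1^\theta(\alpha)\ \le\ 1 .$$

The next share $\omega'$ satisfies $1/\omega'\ge1/\omega+\pi$. So $\omega\to0$ and $\alpha^N\to(1,0)$. If $\omega\le1/2$ initially, then $\alpha_1^N>1/2$ for all $N\ge1$.

Any price above $1/2$ on leg 1 rejects all of phase I. Phases II and III yield at most $\theta$ each in expectation, whereas accepting phase I yields $\theta M/2$. □

Equal starting weights are exactly the solution of the convex program, and the loop moves away from them. Recomputing the prices during the booking horizon does not help. As long as phase I requests are rejected, the capacities are unchanged and the same calculation applies.

### 5.2. Perturbing the Fares

Fix $\sigma\in(0,1)$, and multiply each fare by an independent uniform variable on $[1-\sigma,1]$. Run iterative proration on the perturbed distributions. When a request arrives, perturb its fare in the same way before comparing it with the bid price.

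**Corollary 1.** *For arbitrary bounded fares, every positive start and every $\delta>0$, this control earns at least $(1-\sigma)(1-\delta)J_\theta$ once the number of rounds and $\theta$ are both large enough.*

**Proof.** The perturbed fares are continuous, so Theorem 4 applies to them. The Bellman equation is monotone and homogeneous in the fares, so the perturbed optimum is at least $(1-\sigma)J_\theta$. The fares actually collected are at least the perturbed ones. □

## 6. Conclusions

For bounded, continuous fares and large volumes, iterative proration solves the convex program that defines the asymptotic bid prices, using only single-leg calculations. Talluri and van Ryzin introduced random fares for reasons of modeling. They turn out to matter for computation as well, since without them the loop can fail at every scale. At a fixed scale, and with local demand able to sell out each leg, convergence is guaranteed for itineraries of two legs and not for itineraries of three.

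Several questions remain. We have not proved Theorem 1 without its assumption on local demand. Theorem 4 gives no explicit bound on the number of rounds. Finally, our guarantees concern prices that are computed once, and it would be useful to know how much the loss falls when the loop is rerun as seats are sold.
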